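# Best-effort networks: recurrence and transience at critical load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite best-effort network with Poisson arrivals and exponential document sizes, operated under the min or the max-min policy, is known to be ergodic when all link loads are below 1 and transient when one load exceeds 1. We settle the remaining case, where the largest load equals 1, for every topology. Let $d$ be the rank of the link-route incidence matrix restricted to the links of load 1. Under max-min fairness, and under every $\alpha$-fair policy with equal weights, the network is null recurrent if $d\le2$ and transient if $d\ge3$. The same holds under the min policy with one exception: for $d=2$, the network is transient when the critical links all belong to one connected component. The proofs use explicit Lyapunov functions.

**Keywords:** best-effort service, max-min fairness, min policy, critical load, null recurrence, Lyapunov functions.

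## I. Introduction

Take a data network in which documents arrive at random and share the links along their routes, with no rate guaranteed to any of them. A basic question is whether the network keeps returning to the empty state. The standard model for this question is the Markov process of Massoulié and Roberts [1], with Poisson arrivals and exponential document sizes.

The answer is known away from critical load. Fayolle, de La Fortelle, Lasgouttes, Massoulié and Roberts [2, Theorem 2] prove that, under the min and max-min policies, the network is ergodic if the largest link load is below 1 and transient if it is above 1. Ergodicity under max-min fairness is due to de Veciana, Lee and Konstantopoulos [3]. Bonald and Massoulié [4] obtained it for the $\alpha$-fair policies of Mo and Walrand [5]. Bramson [6] extended the max-min result to renewal arrivals and document sizes with more than two moments.

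Much less is known when the largest load is exactly 1. No policy is then ergodic; see Kelly and Williams [7] or Hansen, Reynolds and Zachary [8]. Critical fluid models are studied in [7], and diffusion approximations by Kang et al. [9]. These limits describe finite time intervals and do not decide between null recurrence and transience. The closest result we know of concerns a different model. Popov [10] shows that an open Jackson network with critical nodes and no overloaded node is null recurrent if at most two nodes are critical, and transient otherwise. In a best-effort network a transfer uses several links at once, so a link may waste capacity while holding a large backlog. The answer turns out to depend on the policy.

In this paper we complete the theorem of [2] by classifying all finite critical networks in the same Markov model, under both of its policies. The method also covers the $\alpha$-fair policies with equal weights. No assumption is made on the topology. In particular, links need not carry local traffic, and the incidence matrix need not have full rank.

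Section II describes the model and Section III states the classification. Section IV collects the drift estimates. Sections V and VI prove recurrence and transience respectively.

## II. Best-effort networks

There is a finite set $\mathcal L$ of links, with capacities $C_\ell>0$, and a finite set $\mathcal R$ of routes, which are nonempty subsets of $\mathcal L$. The set $R_\ell$ of routes through link $\ell$ is assumed nonempty, and $e_\ell\in\{0,1\}^{\mathcal R}$ is its indicator vector. Two links are adjacent if they lie on a common route. This defines the *components* of the network.

Documents arrive on route $r$ at rate $\lambda_r>0$ and have exponential sizes of mean $\sigma_r>0$. Put
$$a_r=\lambda_r\sigma_r,\qquad \rho_\ell=\frac1{C_\ell}\sum_{r\in R_\ell}a_r .$$
The state $x=(x_r)$ counts the transfers in progress. A *policy* gives a rate $\zeta_r(x)>0$ to each transfer on each active route, that is, each route with $x_r>0$. The route receives $\phi_r=x_r\zeta_r$ in total, with $\phi_r=0$ if it is inactive. The idle bandwidths
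$$i_\ell(x)=C_\ell-\sum_{r\in R_\ell}\phi_r(x)$$
must be nonnegative. The state is then an irreducible Markov process with bounded rates. Writing $1_r$ for the $r$th coordinate vector, its generator is
$$\Omega f(x)=\sum_r\Big(\lambda_r[f(x+1_r)-f(x)]+\frac{\phi_r(x)}{\sigma_r}[f(x-1_r)-f(x)]\Big).$$

We consider the following policies.

- The *min* policy is $\zeta_r=1/\max_{\ell\in r}s_\ell$, where $s_\ell=C_\ell^{-1}\sum_{r\in R_\ell}x_r$.
- Under the *max-min* policy, each active route $r$ has a bottleneck: a link $\ell\in r$ with $i_\ell=0$ on which no transfer has a rate above $\zeta_r$.
- The *$\alpha$-fair* policy, $0<\alpha<\infty$, maximizes $\sum_r x_r\zeta_r^{1-\alpha}/(1-\alpha)$, or $\sum_r x_r\log\zeta_r$ if $\alpha=1$.

The last two depend on the links only through the set of feasible vectors $\phi$. A policy *dominates min* if, in every state, it gives each transfer at least its min rate. Max-min fairness does so, since $\zeta_rs_\ell\ge1$ at a bottleneck of $r$.

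## III. Recurrence conditions

From now on $\max_\ell\rho_\ell=1$. A link is *critical* if $\rho_\ell=1$. Let $K$ be the convex cone generated by the vectors $e_\ell$ of the critical links, and let $d\ge1$ be its dimension.

**Theorem 1.** *Assume $\max_\ell\rho_\ell=1$.*

*(i) Under the max-min policy, and under the $\alpha$-fair policy for any $\alpha\in(0,\infty)$, the network is null recurrent if $d\le2$ and transient if $d\ge3$.*

*(ii) Under the min policy, the network is null recurrent if $d=1$, or if $d=2$ and the critical links do not all lie in one component. In all other cases it is transient.*

*(iii) Under any policy dominating min, the network is null recurrent if $d=1$ and transient if $d\ge3$.*

Together with [2] and [4], this determines the type of the process for all parameter values under the min, max-min and $\alpha$-fair policies. Parts (i) and (ii) show that (iii) cannot be extended to $d=2$.

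For example, in the linear network, which has one local route per link and one route through all links, $d$ is the number of critical links. With two critical links it is recurrent under max-min fairness and transient under the min policy. The min approximation, which preserves the ergodicity region, can therefore change the behavior on its boundary. Two critical links with no common route also make the min policy transient, as soon as they are joined by a chain of links, however lightly loaded.

The proof uses the coordinates $y_r=x_r/a_r$, as in [2], and we identify $x$ with $y$. Put
$$n=1+\sum_rx_r,\qquad v_r=a_r\sigma_r,\qquad \langle y,y'\rangle=\sum_rv_ry_ry'_r .$$
The norm $|\cdot|$, projections, gradients and Laplacians refer to this inner product. Thus $(\nabla g)_r=\partial_rg/v_r$ and $\Delta g=\sum_r\partial_r^2g/v_r$. The letters $c,C$ denote positive constants, independent of the state, which may change from line to line.

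The drift of $y$ is the bounded vector $b$ given by $b_r=\Omega y_r=(a_r-\phi_r)/v_r$. For a critical link, $\langle e_\ell,b\rangle=i_\ell$. Hence
$$\Omega\langle u,y\rangle=\langle u,b\rangle\ge0,\qquad u\in K. \tag{1}$$

This gives the known fact that the process is not ergodic. Indeed, take $\ell$ critical and start with $\langle e_\ell,y\rangle>0$. If the hitting time of $0$ had finite mean, Dynkin's formula and (1) would give $0\ge\langle e_\ell,y\rangle$. It remains to decide between recurrence and transience.

## IV. Lyapunov analysis of critical networks

Throughout, the policy is either $\alpha$-fair or dominates min. In the second case we set $\alpha=\infty$.

### A. The defect

Let $\|\cdot\|$ be the norm of $L^{\alpha+1}(v)$ and $\|\cdot\|_*$ its dual norm. For $y\ge0$ define
$$m(y)=\max\{\langle u,y\rangle:u\in K,\ \|u\|_*\le1\},\qquad P(y)=\|y\|-m(y)\ge0 .$$
We call $P$ the *defect*. For finite $\alpha$ it is a homogeneous version of the fluid Lyapunov function of Kelly and Williams [7]. Since $m$ is a maximum of functions satisfying (1), we have $\Omega m\ge0$.

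For $\alpha=\infty$, write
$$M=\max_ry_r,\qquad \bar y_\ell=\frac{\langle e_\ell,y\rangle}{\langle e_\ell,e_\ell\rangle},\qquad D_\ell=M-\bar y_\ell .$$
Then $m=\max\bar y_\ell$ and $P=\min D_\ell$, both taken over the critical links. For a critical link, $M-s_\ell$ and $D_\ell$ are averages, with fixed positive weights, of the same nonnegative numbers $M-y_r$. So there is $\kappa\in(0,1/2]$ such that
$$\kappa D_\ell\le M-s_\ell\le CD_\ell\quad(\ell\text{ critical}),\qquad s_\ell\le(1-\kappa)M\quad(\ell\text{ not critical}). \tag{2}$$

We write $P=\max_jp_j$ for a finite family of Lipschitz functions. If $\alpha=\infty$, these are $p_r=y_r-m$ for $r\in\mathcal R$. If $\alpha<\infty$, the family consists of $P$ alone. Let $\theta=\min(\alpha,1/2)$.

**Lemma 1.** *There are $c\in(0,1)$ and $C$ such that, for $x\ne0$,*
$$\Omega p_j\le-cP/n+Cn^{-\theta}\quad\text{if }p_j\ge(1-c)P,$$
$$\Omega p_j\le CP/n+Cn^{-\theta}\quad\text{if }p_j\ge0 .$$

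*Proof.* Let $\alpha=\infty$. By (2), $s_\ell\le M-\kappa P$ for every link, so $\phi_r\ge a_ry_r/(M-\kappa P)$. Therefore
$$\Omega p_r\le b_r\le\frac{(1-\kappa)P-p_r}{\sigma_r(M-\kappa P)} .$$
The denominator is of order $n$, and both bounds follow.

Let $\alpha<\infty$. The optimality conditions give multipliers $\pi_\ell\ge0$ such that
$$\pi_\ell i_\ell=0,\qquad x_r=\phi_rS_r,\qquad\text{where } S^\alpha=\sum_\ell\pi_\ell e_\ell .$$
Powers of vectors are taken coordinatewise. A saturated link carries a transfer of rate at least $C_\ell/n$, so $\pi_\ell\le Cn^\alpha$ and $S_r\le Cn$. Put $J=-\langle y^\alpha,b\rangle$. Then
$$J=\sum_r(y_r^\alpha-S_r^\alpha)(\phi_r-a_r)+\sum_\ell\pi_\ell(1-\rho_\ell)C_\ell .$$
If $S_r>0$ then $\phi_r-a_r=a_r(y_r-S_r)/S_r$, and if $S_r=0$ then $y_r=0$. All terms are thus nonnegative, and
$$\langle y^\alpha-S^\alpha,y-S\rangle\le CnJ,\qquad \sum_{\ell\text{ not critical}}\pi_\ell\le CJ. \tag{3}$$

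Let $u=\sum_{\ell\text{ critical}}\pi_\ell e_\ell\in K$. We have $0\le u\le S^\alpha$ and $|S^\alpha-u|\le CJ$. Young's inequality, applied to $\langle u,y\rangle\le\|u\|_*m$, gives
$$\frac{m^{\alpha+1}}{\alpha+1}\ge\langle u,y\rangle-\frac{\alpha\|S\|^{\alpha+1}}{\alpha+1}\ge\frac{\|S\|^{\alpha+1}}{\alpha+1}+\langle S^\alpha,y-S\rangle-CnJ .$$
By convexity, $\|S\|^{\alpha+1}\ge\|y\|^{\alpha+1}-(\alpha+1)\langle y^\alpha,y-S\rangle$. Using (3), we obtain
$$\|y\|^\alpha P\le\|y\|^{\alpha+1}-m^{\alpha+1}\le CnJ .$$
Finally, the gradient $y^\alpha/\|y\|^\alpha$ of the norm is homogeneous of degree $0$, and Hölder of exponent $\min(\alpha,1)$ on the unit sphere. Hence
$$\Omega P\le\Omega\|y\|\le-J/\|y\|^\alpha+Cn^{-\theta}\le-cP/n+Cn^{-\theta}.\qquad\blacksquare$$

### B. Attracting sets

Call a set $G$ of states *attracting* if there is a function $V\ge1$ such that

- $\Omega V\le C-cV$;
- the ratios of $V$ at neighboring states are bounded;
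- for every $k$, $V/n^k\to\infty$ as $x\to\infty$ outside $G$.

Supersets and finite modifications of attracting sets are attracting. So are finite intersections, as one sees by adding the functions $V$.

Call a finite family $(h_j)$ of Lipschitz functions, with maximum $h$, *contracting* if there are $c\in(0,1)$ and $C>0$ such that
$$\Omega h_j\le-c\quad\text{whenever } h\ge C\text{ and }h_j\ge(1-c)h .$$
The next lemma uses exponential Lyapunov functions, in the manner of Hajek [11] and of [2].

**Lemma 2.** *(a) If $(h_j)$ is contracting, then $\{h\le\sqrt n\}$ is attracting.*

*(b) For every $\delta>0$ the family $(p_j-\delta m)$ is contracting. For every $\varepsilon>0$ the set $\{P\le\varepsilon n\}$ is attracting.*

*Proof.* (a) Take $V=1+\sum_je^{\eta h_j}$ with $\eta>0$ small. We have $\Omega e^{\eta h_j}\le e^{\eta h_j}(\eta\Omega h_j+C\eta^2)$. For the indices covered by the hypothesis, this is at most $-\frac12c\eta e^{\eta h_j}$. For the other indices, $e^{\eta h_j}\le CV^{1-c}$. Thus $\Omega V\le-\frac12c\eta V+CV^{1-c}$, which gives the required drift bound. The other two properties are clear.

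(b) If $P-\delta m$ is large, then $n$ is large and $P\ge\delta\|y\|/(1+\delta)$. Also, $p_j-\delta m\ge(1-c)(P-\delta m)$ implies $p_j\ge(1-c)P$. The first claim now follows from Lemma 1 and $\Omega m\ge0$. The second follows from (a), since $m\le Cn$ and $\delta$ is arbitrary. ∎

We use the classical criteria of [12, Section 2.2], applied to the uniformized chain. Let $F>0$ satisfy $\Omega F\le0$ outside a finite nonempty set. The process is recurrent if $F\to\infty$. It is transient if $F$ takes a value below its minimum on that finite set. It is ergodic if $\Omega F\le-1$ outside that set.

**Lemma 3.** *Let $G$ be attracting. Let $f\ge0$ have polynomial growth and satisfy $\Omega f\le-n^{-3}$ for all large $x\in G$. If $f\to\infty$ as $x\to\infty$ in $G$, the network is recurrent. If $f\to0$ as $x\to\infty$ in $G$, it is transient.*

*Proof.* Put $F=f+Vn^{-4}$. For large $x$,
$$\Omega(Vn^{-4})\le n^{-4}(\Omega V+CV/n)\le n^{-4}(C-cV).$$
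On $G$, this is absorbed by $\Omega f\le-n^{-3}$. Outside $G$, the function $V$ dominates every polynomial. So $\Omega F\le0$ outside a finite set. In the first case $F\to\infty$, which gives recurrence.

For the second case, note that $V/n^4\to0$ along some sequence of states tending to infinity. Otherwise $V\to\infty$, and $\Omega V\le C-cV$ would imply ergodicity. This sequence eventually lies in $G$, so $\inf F=0$, which gives transience. ∎

### C. Smoothing

The variance of the jumps depends on the policy. We remove this dependence by passing from numbers of documents to their total sizes.

Fix an integer $A\ge1$. Given $x$, let $Y$ have independent coordinates, where $a_rY_r$ has the Gamma law of shape $x_r+A$ and scale 1. Put $Tg(x)=\mathbb E\,g(Y)$. Moment bounds for sums of independent exponential variables give, for fixed $A$ and every $k$,
$$\mathbb P(|Y-y|>n^{2/3})=O(n^{-k}). \tag{4}$$

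**Lemma 4.** *If $g$ has a bounded Lipschitz gradient on the orthant, then*
$$\Omega Tg(x)=\langle b(x),T\nabla g(x)\rangle+\sum_rv_r^{-1}\,T\partial_r^2g(x+1_r). \tag{5}$$

*Proof.* The Gamma densities satisfy $\gamma_{k+1}'=\gamma_k-\gamma_{k+1}$ and $\gamma_{k+1}(0)=0$ for $k\ge1$. Integration by parts gives, for Lipschitz $h$,
$$Th(x+1_r)-Th(x)=a_r^{-1}T\partial_rh(x+1_r).$$
Taking $h=g$ yields
$$\Omega Tg(x)=\sum_rv_r^{-1}\big[a_rT\partial_rg(x+1_r)-\phi_rT\partial_rg(x)\big].$$
Now apply the same identity to $h=\partial_rg$. ∎

## V. Sufficient condition for recurrence

In this section we are in one of the cases which Theorem 1 declares recurrent, so $d\le2$. Label the links so that $e_1,\dots,e_d$ belong to critical links and generate $K$. Write the projection of $y$ on their span as $\sum_{j\le d}q_j(y)e_j$.

### A. Idle critical links

**Lemma 5.** *There are an attracting set $G$ and $\gamma\in(0,1]$ such that, for $x\in G$ and $j\le d$,*
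$$i_j(x)>0\quad\Longrightarrow\quad q_j(y)\le C\big(\sqrt n+n(P/n)^\gamma\big). \tag{6}$$

*Proof.* We may assume $x\ne0$. We begin with two remarks.

First, under a policy dominating min, there is $\varepsilon_0>0$ such that, for critical $\ell$,
$$D_\ell\le\varepsilon_0M,\ \ i_\ell>0\quad\Longrightarrow\quad s_{\ell'}>s_\ell\text{ for some critical }\ell'. \tag{7}$$
Indeed, by (2), $s_\ell$ is then positive and exceeds $s_{\ell'}$ for every noncritical $\ell'$. If it were maximal among all links, each transfer on $\ell$ would receive at least $1/s_\ell$, and $\ell$ would be saturated.

Second, under a max-min or $\alpha$-fair policy, we may assume that $1,\dots,d$ are the only critical links. For $d=1$, all critical links have the same routes and capacity. For $d=2$, some route uses exactly one of the links $1,2$. It follows that a nonzero $0$–$1$ vector in $K$ is $e_1$, $e_2$ or $e_1+e_2$. The corresponding critical capacity is $C_1$, $C_2$ or $C_1+C_2$. The other critical constraints are thus redundant and can be deleted.

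*Case 1: $d=1$ and the policy dominates min.* All critical links have the same $s_\ell$. By (7), $i_1=0$ on $\{0<M,\ P\le\varepsilon_0M\}$. This set is attracting by Lemma 2.

*Case 2: the min policy, with $d=2$ and two components containing critical links.* The component of link $j$ is an autonomous network with $d=1$. Let $P_j$ be its defect, and let $\varepsilon_0$ be valid for both components. The contracting families of a component are also contracting for the whole network. By Lemma 2, the set
$$\{P_j-\tfrac12\varepsilon_0\bar y_j\le\sqrt n\ \text{ for }j=1,2\}$$
is attracting. By Case 1, $i_j>0$ implies $P_j\ge\varepsilon_0\bar y_j$, and hence $\bar y_j\le C\sqrt n$ on this set. Since $e_1\perp e_2$, we have $q_j=\bar y_j$.

*Case 3: $\alpha<\infty$.* Let $u\in K$ attain the maximum defining $m(y)$, and let $u_0=y^\alpha/\|y\|^\alpha$. Both lie in the unit ball of $\|\cdot\|_*$. Pairing with $y$ gives
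$$\|(u+u_0)/2\|_*\ge1-P/(2\|y\|).$$
Clarkson's inequalities [13] give $\|(u+u_0)/2\|_*\le1-c\|u-u_0\|_*^t$, where $t=\max(1+\alpha,1+1/\alpha)$. By (1),
$$J/\|y\|^\alpha=-\langle u_0,b\rangle\le\langle u-u_0,b\rangle\le C(P/n)^{1/t}. \tag{8}$$
On bounded subsets of $\mathbb R_+$ we have $(s^\alpha-s'^\alpha)(s-s')\ge c|s-s'|^{\max(2,\alpha+1)}$. So (3) gives
$$|y-S|\le Cn(J/n^\alpha)^{1/\max(2,\alpha+1)}.$$
If $i_j>0$, then $\pi_j=0$. The vector $S'=(\sum_{\ell\le d}\pi_\ell e_\ell)^{1/\alpha}$ is then zero or a multiple of the other generator, so $q_j(S')=0$. By (3) again,
$$|S-S'|\le Cn(J/n^\alpha)^{\min(1,1/\alpha)}.$$
Since $q_j$ is linear and $P/n$ is bounded, these two bounds and (8) give (6) in every state.

*Case 4: max-min fairness, with $d=2$.* By symmetry it suffices to treat $j=2$. Let $B=R_2\setminus R_1$. Let $\bar y_B$ be the $v$-weighted mean of $y$ on $B$, or $0$ if $B$ is empty. The number $q_2$ is a fixed positive multiple of $\langle e_2,y-\bar y_1e_1\rangle$, so
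$$q_2\le C(\bar y_B+D_1).$$
Suppose $i_2>0$ and $P\le\varepsilon n$, with $\varepsilon$ small. Either $D_1=P$, or $D_2=P$ and (7) gives $s_1>s_2$. In both cases (2) yields
$$D_1\le CP. \tag{9}$$
It remains to bound $\bar y_B$, and we may assume $B\ne\emptyset$.

We first estimate the rates in an arbitrary nonzero state. For $r\in R_1$ we have $\phi_r\ge a_ry_r/M\ge a_r-CD_1/n$. Since $\sum_{R_1}\phi_r\le\sum_{R_1}a_r$, it follows that
$$|\phi_r-a_r|\le CD_1/n\quad(r\in R_1),\qquad \sum_B\phi_r\le\sum_Ba_r+CD_1/n. \tag{10}$$
Put $M'=\max_{r\notin R_1}y_r$ and $P'=M'-\bar y_B$. Let $r\notin R_1$ be active, with bottleneck $\ell$, and set
$$C'_\ell=C_\ell-\sum_{r'\in R_\ell\cap R_1}a_{r'}>0,\qquad s'_\ell=\frac1{C'_\ell}\sum_{r'\in R_\ell\setminus R_1}a_{r'}y_{r'} .$$
By (10), the transfers on $R_\ell\setminus R_1$ receive at least $C'_\ell-CD_1/n$ in total. None of them receives more than $\zeta_r$. Hence
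$$\phi_r/a_r\ge(1-CD_1/n)\,y_r/s'_\ell. \tag{11}$$
We have $C'_\ell\ge\sum_{R_\ell\setminus R_1}a_{r'}$, with equality only for $\ell=2$. As in (2), after decreasing $\kappa$,
$$s'_\ell\le M'-\kappa P',\qquad\text{and}\qquad s'_\ell\le(1-\kappa)M'\ \text{ if }\ell\ne2 .$$

If $i_2>0$, link 2 is not a bottleneck. When $M'>0$ and $D_1/n$ is small, summing the bounds (11) on $\phi_r$ over $B$ and using (10) gives
$$1+CD_1/n\ge(1-CD_1/n)\,\frac{1-CP'/M'}{1-\kappa}.$$
So there is $\delta\in(0,1)$ such that
$$i_2>0,\ \ D_1\le\delta n\quad\Longrightarrow\quad P'\ge2\delta M'\ge2\delta\bar y_B. \tag{12}$$

Now consider the functions $h_r=y_r-(1+\delta)\bar y_B$ for $r\notin R_1$. Their maximum is $h=P'-\delta\bar y_B$. Suppose that
$$h>0,\qquad h_r\ge(1-\kappa/2)h,\qquad P\le\varepsilon n .$$
Then $y_r\ge M'-\kappa P'/2>0$ and $P'\ge\delta M'/2$. Moreover $\bar y_B<M/(1+\delta)$, so $D_2\ge c\delta n$. For small $\varepsilon$ this forces $D_1=P\le\varepsilon n$. By (10) and (11),
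$$\phi_r/a_r\ge(1-C\varepsilon)(1+\kappa\delta/4),\qquad\Omega\bar y_B\ge-C\varepsilon,$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that these bounds give $\Omega h_r\le-c$, and that (9) gives $D_1\le\delta n$.

To cover the states with $P>\varepsilon n$, adjoin to $(h_r)$ the contracting family $(\Lambda(p_j-\delta'm))$. Here $\delta'$ and $\Lambda$ are chosen so that $\delta'm\le\varepsilon n/2$ and $\Lambda\varepsilon n>4M$ in every state. When $P>\varepsilon n$, the maximum of the added functions exceeds $2M$, so every $h_r$ is below half the overall maximum. The enlarged family is therefore contracting.

It follows that $\{P\le\varepsilon n,\ h\le\sqrt n\}$ is attracting. On this set, $i_2>0$ implies $\delta\bar y_B\le h\le\sqrt n$, by (9) and (12). This proves (6). ∎

### B. The Lyapunov function

We perturb the iterated logarithm used for planar walks with zero drift (see Lamperti [14] and [12]). The perturbation makes the contribution of idle bandwidth negative.

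Let $W=\sum_{j\le d}\langle e_j,y\rangle$ and $Q=|\sum_jq_je_j|^2$. On the orthant, $Q$ is of order $W^2$, and $m\le CW$. Intersecting $G$ with a set $\{P\le\varepsilon n\}$, we may assume that $W$ is of order $n$ for large $x\in G$. Put $\eta=\gamma\theta/4$ and
$$\tilde Q=Q-(1+W)^{2-\eta}+Q_0,\qquad g=\log\log\tilde Q,$$
where the constant $Q_0$ makes $\tilde Q\ge3$ on the orthant. We apply Lemma 4 with $A=1$. All estimates below concern large $x\in G$.

We have $|\nabla Q|^2=4Q$ and $\Delta Q=2d\le4$. The perturbation changes these quantities by relative errors $O(n^{-\eta})$. Therefore
$$\Delta g=\frac1{\log\tilde Q}\Big(\frac{\Delta\tilde Q}{\tilde Q}-\frac{|\nabla\tilde Q|^2}{\tilde Q^2}\Big)-\frac{|\nabla\tilde Q|^2}{(\tilde Q\log\tilde Q)^2}\le-\frac c{(n\log n)^2}.$$
Within distance $2n^{2/3}$ of $y$, the third derivatives of $g$ are $O(n^{-3})$. By (4), the last term of (5) is $\Delta g(y)+O(n^{-7/3})$.

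The first term of (5) equals $\sum_ji_j\,Tg_j$, where
$$g_j=\frac{2q_j-(2-\eta)(1+W)^{1-\eta}}{\tilde Q\log\tilde Q}$$
is bounded. If $P\le n^{1-\theta/2}$ and $i_j>0$, Lemma 5 gives $q_j\le Cn^{1-2\eta}$. Since $\eta\le1/8$, the function $g_j$ is then negative within distance $n^{2/3}$ of $y$. Using (4) again, we obtain
$$\Omega Tg\le-\frac c{(n\log n)^2}+C\,\mathbf 1\{P>n^{1-\theta/2}\}. \tag{13}$$

To absorb the last term, let $U=\sum_j(p_j^+)^\nu$, where $\nu$ is a large integer. Taylor's formula gives
$$\Omega U\le\nu\sum_j(p_j^+)^{\nu-1}\Omega p_j+C(1+P)^{\nu-2}.$$
Apply Lemma 1, whose constants do not depend on $\nu$, and set aside its $n^{-\theta}$ errors. A maximizing index contributes at most $-cP^\nu/n$ to the sum. Any other index contributes at most $C(1-c)^{\nu-1}P^\nu/n$. Fix $\nu>8/\theta$ so large that the first contribution dominates. Then
$$\Omega U\le-cP^\nu/n+C(1+P)^{\nu-1}n^{-\theta}+C(1+P)^{\nu-2}. \tag{14}$$

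Let $w=(1+W)^{-\nu(1-\theta)-3}$. Its jumps are $O(w/n)$, and $\Omega w\le Cw/n^2$ because $\Omega W\ge0$. The jumps of $U$ are $O((1+P)^{\nu-1})$, and $P\le Cn$. Hence $\Omega(Uw)/w$ also satisfies a bound of the form (14).

Since $\theta\le1/2$, the two positive terms in (14) total at most half the negative term once $P/n^{1-\theta}$ exceeds a large constant. Otherwise they are $O(n^{\nu(1-\theta)-1})$. Consequently
$$\Omega(Uw)\le n^{-4}\big(C-c\,(P/n^{1-\theta})^\nu\big). \tag{15}$$
When $P>n^{1-\theta/2}$, the negative term in (15) has size at least $cn^{\nu\theta/2-4}$, which tends to infinity.

By (13) and (15), the function $f=Tg+Uw$ satisfies $\Omega f\le-n^{-3}$ for large $x\in G$. It is nonnegative, has polynomial growth, and tends to infinity on $G$. Lemma 3 proves all the recurrence statements of Theorem 1. ∎

## VI. Necessary condition for recurrence

We now assume either that $d\ge3$, or that the policy is min, $d=2$, and all critical links lie in one component.

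### A. Projection on the critical cone

Let $\Pi$ be the projection on the cone $K$, and put
$$N(y)=|\Pi y|=\max\{\langle u',y\rangle:u'\in K,\ |u'|\le1\}.$$
Where $N>0$, let $u=\Pi y/N$, and let $k=k(y)\ge1$ be the dimension of the smallest face of $K$ containing $\Pi y$.

The map $\Pi$ is Lipschitz and is the gradient of $N^2/2$. The points projecting into the relative interior of a given face form a convex set, on which $\Pi$ is the orthogonal projection on the span of that face. Since $K$ has finitely many faces, on $\{N>0\}$ we have
$$\nabla N=u,\qquad \Delta N=(k-1)/N\quad\text{almost everywhere}. \tag{16}$$
Thus $N$ behaves like the radius in dimension $k$. The unfavorable value is $k=1$. The next lemma shows that it is exceptional when the defect vanishes.

**Lemma 6.** *Let $y\ge0$, $y\neq0$ and $P(y)=0$. Then $N(y)>0$. If $\Pi y=se_\ell$ for a critical link $\ell$, then $y$ and $se_\ell$ agree on every route which uses a critical link.*

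*Proof.* Since $m(y)=\|y\|>0$, we have $N(y)>0$. Suppose $\Pi y=se_\ell$. Then $\langle y-se_\ell,u'\rangle\le0$ for all $u'\in K$, with equality for $u'=e_\ell$. In particular, $s$ is the $v$-weighted mean of $y$ on $R_\ell$. By Jensen's inequality,
$$\|y\|=m(y)\le m(se_\ell)\le\|se_\ell\|\le\|y\mathbf 1_{R_\ell}\|\le\|y\| .$$
Equality throughout forces $y=s$ on $R_\ell$, for finite and for infinite $\alpha$. So $y-se_\ell$ is nonnegative. Its inner product with each critical $e_{\ell'}$ is nonpositive, so it vanishes on $R_{\ell'}$. ∎

For a unit vector $e\in K$, define $z=\langle e,y\rangle/N$. This lies in $[0,1]$ when $y\ge0$ and $N>0$. For a cone $Z$, put $Z_\varepsilon=\{y\ge0:\operatorname{dist}(y,Z)\le\varepsilon|y|\}$.

**Lemma 7.** *There are a closed cone $Z\subset\{y\ge0:P=0\}$, a unit vector $e\in K$ and $\mu>0$ such that:*

*(a) the states in $Z_\varepsilon$ form an attracting set for every $\varepsilon>0$;*

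*(b) for small $\varepsilon$, on $Z_\varepsilon\setminus\{0\}$ we have $N\ge c|y|$, and $|e-zu|\ge\mu$ wherever $k\le2$.*

*Proof.* If $d\ge3$, take $Z=\{y\ge0:P=0\}$, and take $e$ in the relative interior of $K$. By homogeneity and compactness, $P\ge c|y|$ outside $Z_\varepsilon$, so (a) follows from Lemma 2. The bound on $N$ follows from Lemma 6 by compactness. When $k\le2$, the vector $zu$ lies in a proper face of $K$, and $e$ is at positive distance from these faces.

Now let the policy be min and $d=2$. Label the generators of $K$ so that $R_2\not\subset R_1$. By connectedness there are routes $r_1,\dots,r_t$ such that $r_1\in R_1$, $r_t\in R_2\setminus R_1$, and consecutive routes share a link. With the convention $y_{r_0}=\bar y_1$, there is $\kappa>0$ such that
$$\max_{\ell\in r_j}s_\ell\ge\kappa\, y_{r_{j-1}},\qquad1\le j\le t .$$
For $0<\tau\le\min(1,\kappa)/4$, put $h_j=\tau^j\bar y_1-y_{r_j}$, so that $h_0=0$. Let $h=\max_{1\le j\le t}h_j$.

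Suppose $h>0$ and $h_j\ge h/2$. Then $y_{r_j}<\tau^j\bar y_1$ and $h_{j-1}\le h\le2\tau^j\bar y_1$. The latter gives $y_{r_{j-1}}\ge\tau^{j-1}\bar y_1/2$. Under the min policy we therefore have $\phi_{r_j}/a_{r_j}\le2\tau/\kappa\le1/2$, and
$$\Omega h_j\le C\tau-1/(2\sigma_{r_j}).$$
For small $\tau$, the family $(h_j)_{1\le j\le t}$ is thus contracting.

Take $Z=\{y\ge0:P=0,\ h\le0\}$ and $e=e_1/|e_1|$. Outside $Z_\varepsilon$ we have $P+h^+\ge c|y|$, so (a) follows from Lemma 2. If $u=e$ at a nonzero point of $Z$, Lemma 6 would give $\bar y_1>0$ and $y_{r_t}=0$, contradicting $h_t\le0$. So the continuous function $|e-zu|$ is positive on $Z\setminus\{0\}$, and (b) follows by compactness. ∎

By Lemma 6, at points of $Z$ with $k=1$ the value of $z$ belongs to the finite set
$$E=\{\langle e,e_\ell\rangle/|e_\ell|:\ \ell\text{ critical}\}.$$
The set $\{k=1\}$ is closed in $\{N>0\}$. By compactness, for any neighborhood $I$ of $E$ and all small $\varepsilon$,
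$$y\in Z_\varepsilon\setminus\{0\},\ \ k(y)=1\quad\Longrightarrow\quad z\in I. \tag{17}$$

### B. The Lyapunov function

We look for a function $g=\log N+\psi(z)$ whose gradient lies in $K$ and whose Laplacian is positive on $Z_\varepsilon$. By (16), $\nabla z=(e-zu)/N$, and almost everywhere
$$N^2\Delta z=(3-k)z-2\langle e,u\rangle .$$
The right side is at most $\omega=d+2$ in absolute value. For increasing $\psi$ it follows that
$$N\nabla g=(1-z\psi')u+\psi'e,\qquad N^2\Delta g\ge k-2+\psi''|e-zu|^2-\omega\psi' . \tag{18}$$

Put $\Lambda=(\omega+1)/\mu^2$ and $\psi_0=\exp(-\Lambda-1)/(2\omega)$. Since $E$ is finite, there is a smooth function $\chi\ge0$ on $[0,1]$, of integral at most 1, which exceeds $1/(\psi_0\mu^2)$ on a neighborhood $I$ of $E$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(z)=\psi_0\exp\Big(\Lambda z+\int_0^z\chi\Big).$$
Then $\psi_0\le\psi'\le1/(2\omega)$ and $\psi''=(\Lambda+\chi)\psi'$. By (18), $\nabla g\in K$ and $|\nabla g|\le2/N$ at all points of the orthant where $N>0$.

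Fix $\varepsilon$ so that Lemma 7(b) and (17) hold. Almost everywhere on $Z_\varepsilon$, (18) gives the following bounds.

- If $k\ge3$, then $N^2\Delta g\ge1-\omega\psi'\ge1/2\ge\psi_0$.
- If $k=2$, then $N^2\Delta g\ge(\Lambda\mu^2-\omega)\psi'\ge\psi_0$.
- If $k=1$, then $z\in I$, and $N^2\Delta g\ge-1+(1+\chi\mu^2)\psi'\ge\psi_0$.

Let $\beta=\psi_0/8<1$. Choose a smooth, positive, nonincreasing function $\Phi$, constant on $(-\infty,-1]$, with $\Phi(t)=\exp(-\beta t)$ for $t\ge0$. Let $F=\Phi(g)$, extended by that constant to $\{N=0\}$. Then $F$ is bounded and has a bounded Lipschitz gradient on the orthant, with $-\nabla F\in K$ everywhere. For almost all large $y\in Z_\varepsilon$,
$$\Delta F=\beta F(\beta|\nabla g|^2-\Delta g)\le-c|y|^{-2-\beta},\qquad|\partial_r^2F|\le C|y|^{-2-\beta}. \tag{19}$$

Apply Lemma 4 to $F$. The first term of (5) is nonpositive by (1). The law of $Y$ in state $x+1_r$ has density $\xi_r=a_rY_r/(x_r+A)$ with respect to its law in state $x$. Hence
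$$\Omega TF(x)\le\mathbb E\,\Delta F(Y)+\sum_rv_r^{-1}\,\mathbb E\big[(\xi_r-1)\,\partial_r^2F(Y)\big],$$
and $\mathbb E(\xi_r-1)^2\le1/A$. If $y\in Z_{\varepsilon/2}$ is large and $|Y-y|\le n^{2/3}$, then $Y\in Z_\varepsilon$. By (4), (19) and the Cauchy–Schwarz inequality,
$$\Omega TF(x)\le(-c+CA^{-1/2})\,n^{-2-\beta}+O(n^{-4}).$$
Here $c$ and $C$ do not depend on $A$, although the remainder does.

Fix $A$ large. Then $\Omega TF\le-n^{-3}$ for all large states in the attracting set $Z_{\varepsilon/2}$, and $TF\to0$ on this set. Lemma 3 gives transience. This completes the proof of Theorem 1. ∎

## VII. Conclusions

For Poisson arrivals and exponential document sizes, the ergodicity theorem of [2] now extends to a classification of all finite best-effort networks as ergodic, null recurrent or transient. At critical load, the answer under max-min and $\alpha$-fair sharing depends only on the rank of the critical links. Under the min policy it also depends on whether they lie in the same component.

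Several questions remain. The proofs use equal weights in the fairness criteria, and weighted policies are not classified here. The Markov assumptions enter through the drift estimates of Section IV. It would be interesting to know whether the classification persists for general document sizes of finite variance, and how fast the number of transfers grows in the transient cases.

## References

[1] L. Massoulié and J. Roberts, "Bandwidth sharing and admission control for elastic traffic," *Telecommunication Systems* 15, 2000.

[2] G. Fayolle, A. de La Fortelle, J.-M. Lasgouttes, L. Massoulié and J. Roberts, "Best-effort networks: modeling and performance analysis via large networks asymptotics," *Proc. IEEE Infocom*, 2001; arXiv:1207.3650.

[3] G. de Veciana, T.-J. Lee and T. Konstantopoulos, "Stability and performance analysis of networks supporting elastic services," *IEEE/ACM Trans. Networking* 9, 2001.

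[4] T. Bonald and L. Massoulié, "Impact of fairness on Internet performance," *Proc. ACM Sigmetrics*, 2001.

[5] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking* 8, 2000.

[6] M. Bramson, "Network stability under max-min fair bandwidth sharing," *Ann. Appl. Probab.* 20, 2010.

[7] F. P. Kelly and R. J. Williams, "Fluid model for a network operating under a fair bandwidth-sharing policy," *Ann. Appl. Probab.* 14, 2004.

[8] J. Hansen, C. Reynolds and S. Zachary, "Stability of processor sharing networks with simultaneous resource requirements," arXiv:math/0605477.

[9] W. N. Kang, F. P. Kelly, N. H. Lee and R. J. Williams, "State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy," *Ann. Appl. Probab.* 19, 2009.

[10] S. Popov, "Recurrence and transience of open Jackson networks with balanced nodes," arXiv:2609.31183, 2026.

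[11] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.* 14, 1982.

[12] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

[13] J. A. Clarkson, "Uniformly convex spaces," *Trans. Amer. Math. Soc.* 40, 1936.

[14] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.* 1, 1960.
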